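# Attaining the sharp threshold of higher-order synchronization by summing over triangulations

Claude

*Autonomous unpublished manuscript*

## Abstract

In higher-order synchronization, a hidden sign is attached to every set of $d-1$ out of $n$ nodes, and each set of $d$ nodes yields a noisy measurement of the product of the signs it contains. The case $d=2$ includes the censored block model, whose threshold is known exactly, but no sharp threshold for efficient estimation has been available for $d\ge3$. We determine it, relative to low-degree estimators, for every $d\ge3$ and every symmetric noise model. If $\lambda$ is the strength of one measurement, the threshold is $\gamma_dn\lambda^{d-1}=1$, where $\gamma_3=256/27$ and $\gamma_d=d^d/(d-1)^{d-1}$ for $d\ge4$. Above it, a polynomial-time estimator of logarithmic degree has vanishing error. Below it, estimators of degree up to a power of $n$ are asymptotically uninformative, although consistent estimation remains possible whenever $n\lambda\to\infty$. For $d=3$ the lower bound holds up to degree of order $\lambda^{-2}$, matching the exponent in the running time of a search procedure.

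## 1. Introduction

Recovering hidden labels from noisy relations is a basic task in community detection, tensor completion and link prediction. We study the version in which the labels belong to groups of nodes. Fix $d\ge2$, and let every $(d-1)$-subset $R$ of $\{1,\dots,n\}$ carry a label $\xi_R\in\{-1,1\}$. The parity of a $d$-set $h$ is
$$x_h=\prod_{R\subset h,\ |R|=d-1}\xi_R .$$
For each $h$ we observe a reliability $\rho_h\in[0,1]$ and a sign $A_h$. Given the labels, these pairs are independent, the $\rho_h$ have a common distribution that may depend on $n$, and
$$\mathrm{pr}(A_h=x_h\mid\rho_h,\xi)=(1+\rho_h)/2,\qquad \lambda=E(\rho_h^2). \tag{1}$$
Every symmetric channel with binary input has this form. If each parity is seen with probability $p$ and flipped with probability $q$, then $\lambda=p(1-2q)^2$. If we see $G_h\sim N(\mu x_h,1)$, then $\rho_h=\tanh(\mu|G_h|)$ and $\lambda\sim\mu^2$ as $\mu\to0$. The parities are the identifiable part of the labels, and our goal is to estimate them.

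The case $d=2$ is well understood. In both examples, efficient estimation better than chance is possible above $n\lambda=1$, and no method succeeds below it (Lelarge et al., 2015; Saade et al., 2015; Deshpande et al., 2017). Extensions to hypergraphs and tensors usually keep the labels on single nodes; see Barak & Moitra (2016), Ahn et al. (2019) and Shah & Yu (arXiv:1908.01241).

Node labels do not suffice for general exchangeable hypergraphs, whose representation involves a latent variable for every proper subset of a hyperedge (Zhao, 2015). Balasubramanian (2021) discussed the difficulty of estimating such models and restricted attention to those with node variables only. Model (1) is a basic case in which all the structure lies in the variables that this restriction omits. For $d=3$ it asks for a signed network, up to switching, from noisy reports of which triangles are balanced. A similar problem arises in recovering the signs of a determinantal kernel from its principal minors (Urschel et al., 2017).

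Little is known about efficient estimation when $d\ge3$. Without flips, linear algebra succeeds at $p$ of order $n^{-1}\log n$ (Linial & Meshulam, 2006; Meshulam & Wallach, 2009), but it does not tolerate noise. Guarantees for noisy parity equations with an arbitrary design (Guruswami et al., 2023) require more equations than there are $d$-sets. The closest results concern random simplicial complexes. Babson et al. (2011) located the threshold for simple connectivity near $p=n^{-1/2}$. Luria & Peled (2022) and Lubetzky & Peled (2023) found sharp thresholds for the presence of triangulated discs and of stacked triangulations. Their constants are the ones that appear below, but their results involve neither noise nor limits on estimation.

Here we give a polynomial-time estimator that sums over triangulations with about $\log n$ nodes, and prove that no low-degree estimator improves its threshold, even by a constant factor. The lower bound has two main ingredients. One is a comparison inequality that bounds low-degree estimation under any symmetric noise by a percolation probability. The other is a count of all minimal cycles, of any topology, with the exact exponential rate.

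## 2. The triangulation estimator and its threshold

### 2.1. Estimating a parity from its fillings

From now on $d\ge3$ is fixed. A *chain* is a finite family of sets of equal size, and chains are added by symmetric difference. The boundary of a set is the family of its subsets with one node fewer, and the boundary $\partial H$ of a chain is the sum of the boundaries of its members. We write $e$ also for the chain $\{e\}$.

A *filling* of a $d$-set $e$ is a chain $H$ with $\partial H=\partial e$. Labels cancel in pairs, so $\prod_{h\in H}x_h=x_e$. Put $Y_h=\rho_hA_h$ and $W_h=x_hY_h$. The $W_h$ are independent, their distribution does not depend on the labels, and
$$E(W_h)=E(W_h^2)=\lambda. \tag{2}$$
Thus $Y^H=\prod_{h\in H}Y_h$ has mean $\lambda^{|H|}x_e$. One filling carries very little information, so we add up many.

**Definition 1 (Discs).** For $d=3$, a disc of $e$ is the set of inner faces of a simple plane triangulation with outer face $e$. For $d\ge4$, it is a chain obtained from $\{e\}$ by repeatedly choosing a member $h$ and a new node $z$, and replacing $h$ by the $d$ sets $(h\setminus\{a\})\cup\{z\}$, $a\in h$. Nodes outside $e$ are called inner.

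A disc with $k\ge1$ inner nodes is a filling with $(d-1)k+1$ members, and together with $e$ it triangulates a sphere. Up to relabelling of the inner nodes, the number of such discs is
$$\tau_k=\frac{2(4k+1)!}{(k+1)!\,(3k+2)!}\quad(d=3),\qquad \tau_k=\frac1{(d-1)k+1}\binom{dk}{k}\quad(d\ge4).$$
The first formula is due to Tutte (1962), and the second counts $d$-ary trees. In both cases $\tau_k\le\gamma^k$ and $\tau_k^{1/k}\to\gamma$, where
$$\gamma=\gamma_d=\begin{cases}256/27,&d=3,\\ d^d/(d-1)^{d-1},&d\ge4.\end{cases}$$

### 2.2. Disc selection

We need a family of discs that has nearly full growth rate, has limited overlaps, and can be summed over quickly. Fix an integer $r\ge1$. A disc of level $0$ is any disc with $r$ inner nodes. To form a disc of $h$ of level $j+1$, choose a new node $z$ and take the union of discs of level $j$ of the $d$ sets $h_{a,z}=(h\setminus\{a\})\cup\{z\}$, using disjoint sets of new inner nodes. This decomposition is unique, because $z$ is the only inner node adjacent to all of $h$. The number of inner nodes satisfies $k_0=r$ and $k_{j+1}=dk_j+1$.

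Given $\varepsilon\in(0,1)$, take the first $j\ge1$ for which
$$k=k_j\ge 2\log n/\log(1+\varepsilon), \tag{3}$$
and let $\mathcal H$ be the family of discs of $e$ of level $j$ on $\{1,\dots,n\}$.

We approximate the sum over $\mathcal H$ by colour coding (Alon et al., 1995). Hopkins & Steurer (2017) used this device for block models, and Mao et al. (2024) used it to sum over an exponentially large family of trees. Colour the nodes outside $e$ independently and uniformly with $k$ colours. For a set $\mathcal C$ of $k_i$ colours not appearing on $h$, let $F_i(h,\mathcal C)$ be the sum of $Y^H$ over discs of $h$ of level $i$ whose inner nodes use each colour of $\mathcal C$ once. We compute $F_0$ by enumeration, and then
$$F_{i+1}(h,\mathcal C)=\sum_z\sum_{(\mathcal C_a)}\prod_{a\in h}F_i(h_{a,z},\mathcal C_a).$$
Here $z$ has its colour in $\mathcal C$, and $(\mathcal C_a)$ ranges over partitions of the remaining colours into $d$ sets of size $k_i$. The cost is $n^{O(d+r)}(d+1)^k$, which is polynomial in $n$.

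Let $S_e$ be the average of $F_j(e,\{1,\dots,k\})$ over $\lceil n\exp(k)\rceil$ independent colourings. With $\pi=k!/k^k$, our estimators are
$$\tilde x_e=\frac{S_e}{\pi|\mathcal H|\lambda^{(d-1)k+1}},\qquad \hat x_e=\operatorname{sign}(S_e). \tag{4}$$

### 2.3. Consistency and optimality of the triangulation estimator

**Theorem 1.** *Fix $d\ge3$ and $\varepsilon\in(0,1)$. There is an $r$ such that, for all large $n$, if $\gamma_dn\lambda^{d-1}\ge1+\varepsilon$, then for every choice of labels and every $d$-set $e$,*
$$\mathrm{pr}(\hat x_e\ne x_e)\le E(\tilde x_e-x_e)^2\le n^{-1/(2d^2)}.$$

For the converse we use the low-degree framework for estimation (Schramm & Wein, 2022), with an enlarged class of estimators.

**Definition 2 (Degree).** An estimator has degree at most $D$ if it is a polynomial of degree at most $D$ in the signs $A_h$. Its coefficients may be arbitrary functions of all the reliabilities and of independent randomness.

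The class contains the polynomials of degree $D$ in the raw measurements of both examples. It also contains every procedure that inspects all the reliabilities and then reads $D$ signs adaptively. The estimator $\tilde x_e$ has degree $O(\log n)$.

**Theorem 2.** *Let the labels be independent and uniform. For each $d\ge3$ there is an $\alpha_d>0$, with $\alpha_3=2$, such that the following holds. If $\gamma_dn\lambda^{d-1}\le1-\varepsilon$, then every estimator $f$ of degree at most $c\lambda^{-\alpha_d}$ satisfies*
$$E(f-x_e)^2\ge1-C\lambda,$$
*where $c,C>0$ depend only on $d$ and $\varepsilon$.*

The estimator $Y_e$ already has error $1-\lambda$. Below the threshold, therefore, all the other measurements improve the explained variance by at most a constant factor. For $d=3$, the degree needed for consistency jumps from $O(\log n)$ to at least order $n$ as the threshold is crossed.

The usual argument through testing is unavailable. The squared norm of the low-degree likelihood ratio against pure noise is at least $\binom n{d+1}\lambda^{d+1}$, which diverges far below the threshold. We use the following inequality instead.

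**Proposition 1.** *Let the labels be independent and uniform, and let $\Omega$ contain each $d$-set independently with probability $\lambda$. Every estimator $f$ of degree at most $D$ satisfies*
$$E(f-x_e)^2\ge1-\mathrm{pr}(\Omega\text{ contains a filling of }e\text{ with at most }D\text{ members}).$$

The proof applies to a uniform word of any binary linear code. Without the restriction on degree, this is an information-percolation bound of the kind proved by Polyanskiy & Wu (2020) and Abbe & Boix-Adserà (2020). Our proof constructs a dual certificate, as do those of Sohn & Wein (2025).

To our knowledge, Theorems 1 and 2 give the first sharp threshold for model (1) with $d\ge3$. For comparison, when $d=3$ the products $Y_{\{1,i,j\}}Y_{\{2,i,j\}}$ form a pairwise problem of strength $\lambda^2$, which has threshold $n\lambda^2=1$. The discs obtained by repeated subdivision have growth rate $27/4$, corresponding to $n\lambda^2=4/27$. The threshold is lower than both, at $n\lambda^2=27/256$.

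With unlimited computation, much weaker measurements suffice.

**Proposition 2.** *For $d<m\le n$, there is an estimator of $x_e$ with running time $2^{O(m^{d-1})}$ and error probability at most $8d/(m\lambda)$. With independent uniform labels, every estimator has mean squared error at least $(1-\lambda)^{n-d+1}$.*

Hence consistent estimation is possible if and only if $n\lambda\to\infty$. For $d=3$, any fixed accuracy is then attained in time $\exp\{O(\lambda^{-2})\}$, whose exponent matches the degree in Theorem 2. Dotterrer et al. (2018) found the same scale, and a similar jump, for the smallest cycles of two-dimensional complexes.

## 3. Application to hyperlink prediction

Consider an exchangeable $d$-uniform hypergraph with independent uniform labels, in which $h$ is a hyperedge with probability $1-q$ if $x_h=1$ and with probability $q$ otherwise, where $0<q<1/2$. The status of each $d$-set is observed with probability $p$, and we wish to predict the status of a held-out set $e$, coded as $\pm1$. Estimator (4) does not use the measurement at $e$, and the noise at $e$ is independent of everything else. Theorems 1 and 2 therefore give the following.

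**Corollary 1.** *Let $p^*=(1-2q)^{-2}(\gamma_dn)^{-1/(d-1)}$ and fix $\varepsilon\in(0,1)$. If $p\ge(1+\varepsilon)p^*$, a polynomial-time predictor has error probability $q+o(1)$, as does an oracle that knows the labels. If $p\le(1-\varepsilon)p^*$, every predictor of degree at most $cn^{\alpha_d/(d-1)}$ has correlation $o(1)$ with the held-out status.*

Table 1 compares the number of observations at this threshold with the statistical requirement.

*Table 1. Expected numbers of observed sets, omitting the factor $(1-2q)^{-2}$*

| $d$ | $\gamma_d$ | Statistical order | Threshold in Corollary 1 |
|---|---|---|---|
| 3 | $256/27$ | $n^2$ | $(\sqrt3/32)\,n^{5/2}$ |
| 4 | $256/27$ | $n^3$ | $(27/256)^{1/3}\,n^{11/3}/24$ |
| 5 | $3125/256$ | $n^4$ | $(256/3125)^{1/4}\,n^{19/4}/120$ |

## 4. Discussion

The threshold depends on the noise only through $\lambda$, and across it the best low-degree error falls from one to zero. The main limitation is that Theorem 2 concerns a class of estimators. It is unconditional for that class, but is only evidence about general polynomial-time algorithms. Without flips, Gaussian elimination does better. The exponent in our running time also grows as $\varepsilon\to0$, and we have not optimized $\alpha_d$ for $d\ge4$. Its best value, and the sharp constants for asymmetric channels and larger label groups, remain open.

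## 5. Proofs

We first collect notation. Unless stated otherwise, $C$ depends only on $d$ and may change between lines. A *cycle* is a chain with zero boundary, and a *circuit* is a minimal nonempty cycle. Every cycle is a disjoint union of circuits. A triangulated sphere is a circuit, so each of its subsets is determined by its boundary up to complementation. We write $v(Z)$ for the number of nodes of $Z$. The *link* of a node $u$ is $\{h\setminus\{u\}:u\in h\in Z\}$, and the *cone* $u*Z$ is $\{h\cup\{u\}:u\notin h\in Z\}$. If $Z$ is a cycle, its links are cycles and $\partial(u*Z)=Z$.

For $d\ge4$ we use one counting fact twice. A *cell* is a $(d+1)$-set with a distinguished node, its apex; the other nodes form its base. Suppose cells with distinct bases are added one at a time. Each base is either one of $N$ prescribed $d$-sets, or a $d$-subset of an earlier cell containing that cell's apex. The cells are then determined by a forest of $N$ possibly empty $d$-ary trees and the list of apexes. The generating function of such trees solves $y=1+ty^d$ and equals $d/(d-1)\le2$ at $t=1/\gamma$. Hence
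$$\text{the number of forests with at most }k\text{ cells is at most }2^N\gamma^k. \tag{5}$$

### Proof of Theorem 1

By (2), $E(Y^HY^{H'})=\lambda^{|H\cup H'|}$ for $H,H'\in\mathcal H$. The inner nodes of a given disc receive distinct colours with probability $\pi\ge\exp(-k)$. Two discs both have this property with probability $\pi^2$ under independent colourings, and at most $\pi$ under the same colouring. Therefore $E(\tilde x_e)=x_e$ and
$$E(\tilde x_e-x_e)^2\le(1+n^{-1})\mathcal R-1,\qquad \mathcal R=|\mathcal H|^{-2}\sum_{H,H'\in\mathcal H}\lambda^{-|H\cap H'|}. \tag{6}$$
Since $\mathcal R$ decreases with $\lambda$, we may assume $\gamma n\lambda^{d-1}=1+\varepsilon$. Put $K=k+d$. The following lemma controls overlaps.

**Lemma 1.** *Let $H$ be a disc of $e$ with $k\ge1$ inner nodes. Let $J\subseteq H$ involve $w$ inner nodes, and put $\beta=|\partial(J+e)|$. Then*

(i) *$|J|\le(d-1)w+1-\beta/d$;*

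(ii) *at most $2K^{C\beta}(\gamma n)^{k-w}$ discs of $e$ with $k$ inner nodes contain $J$.*

*Proof.* Each $(d-1)$-set lies in at most two members of $H+e$. The number of $(d-1)$-sets covered by $J+e$ is therefore $\{d(|J|+1)+\beta\}/2$. This number is at most $d+\binom d2w$. For $d=3$ that is the edge bound for planar graphs. For $d\ge4$, each inner node is the most recently inserted node of at most $\binom d2$ such sets. This proves (i).

For (ii), the case $\beta=0$ forces $J=H$, so suppose $\beta>0$. Let $B$ be the node set of $\partial(J+e)$, so that $|B|\le d\beta$. Let $H'\supseteq J$ be a disc, and let $U$ be the set of its $k-w$ nodes outside $J+e$. Consider a node of $J+e$ outside $B$. Its link in $J+e$ is a nonempty cycle inside its link in $H'+e$, which is a sphere, so the two links agree. Consequently $H'\setminus J$ uses only nodes of $B\cup U$.

Suppose $d=3$, and put $m=|B\cup U|$. If $m=3$, then $H'\setminus J$ is determined. Otherwise, add edges to the plane graph induced on $B\cup U$ until it is a simple triangulation of the sphere. The members of $H'\setminus J$ remain faces. Choosing the unlabelled triangulation, the positions of $B$ and the labels of $U$ gives at most $\gamma^mK^{|B|}n^{k-w}$ possibilities. In each, at most two sets of faces have boundary $\partial(J+e)$. This proves the bound.

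Suppose $d\ge4$. Each inner node of $H'$ is the apex of a cell whose base is the set it replaced. Record an ordered list of $U$, and the cells with apex in $B$. There are at most $n^{k-w}K^{d|B|}$ choices. All neighbours of a node of $U$ lie in $B\cup U$. Hence the cells with apex in $U$ form a forest on at most $d|B|+1$ prescribed bases, and (5) applies.

Every member of $H'\setminus J$ is a $d$-subset of a recorded cell and contains that cell's apex. If the apex is in $U$, such a subset belongs to $H'$ exactly when it is not the base of a recorded cell. For apexes in $B$, a further $d|B|$ bits specify membership. Multiplying the numbers of choices proves (ii). ∎

We return to the theorem. Discs have no nontrivial automorphism fixing $e$ pointwise, so
$$|\mathcal H|=\tau_r^{d^j}(n-d)(n-d-1)\cdots(n-d-k+1).$$
Also $k\le(r+1)d^j$. For any $\eta>0$, we can choose $r$ with $\tau_r\ge\gamma^{(1-\eta)(r+1)}$, and then $|\mathcal H|\ge\gamma^{(1-\eta)k}n^k/2$ for large $n$. Since $k\le2d\log n/\log(1+\varepsilon)+1$ for large $n$, we can choose $\eta$, depending only on $d$ and $\varepsilon$, so that $\gamma^{\eta k}\le n^{1/(2d^2)}$.

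Fix $H$ and group the terms of (6) by $J=H\cap H'$. The empty intersection contributes at most $1$. By Lemma 1, a nonempty $J$ contributes at most
$$4\gamma^{\eta k}K^{C\beta}(1+\varepsilon)^{-w}\lambda^{\beta/d-1}. \tag{7}$$
The chain $J$ is determined by $\partial(J+e)$, so at most $K^{C\beta}$ choices have a given $\beta$. A nonempty cycle of $(d-1)$-sets has at least $d$ members, with equality only for the boundary of a $d$-set. This leaves three cases.

If $\beta=0$, then $J=H$ and $w=k$.

If $\beta=d$, then $\partial(J+e)=\partial\sigma$ for a $d$-set $\sigma$, and $\sigma\ne e$ because $J$ is nonempty. Write $H$ as the union of the discs $H_a$ of $e_{a,z}$, $a\in e$. The nodes of $\sigma$ are pairwise adjacent, and an inner node of $H_a$ occurs only in members of $H_a$. Hence $\partial\sigma$ lies in one of the spheres $H_a+e_{a,z}$. It therefore bounds a chain $Q$ in that sphere, and by complementing we may take $Q\subseteq H_a$. Now $J+e+Q$ is a cycle in $H+e$ containing $e$, so it equals $H+e$. Thus $J\supseteq H\setminus H_a$ and $w\ge k/2$.

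If $\beta>d$, we use only $w\ge0$.

Summing (7) and using (3), we obtain
$$\mathcal R-1\le4n^{1/(2d^2)}\Big(n^{-2}\lambda^{-1}+K^{Cd}n^{-1}+\sum_{\beta>d}K^{C\beta}\lambda^{\beta/d-1}\Big).$$
Here $K=O(\log n)$ and $\lambda\asymp n^{-1/(d-1)}$. The bracket is at most $(\log n)^{C}n^{-1/\{d(d-1)\}}$ for large $n$, so $\mathcal R-1=o(n^{-1/(2d^2)})$. Together with (6), this bounds the mean squared error. Finally, a wrong sign implies $|\tilde x_e-x_e|\ge1$. ∎

### Proof of Proposition 1

For each family $\omega$ of $d$-sets, define
$$\psi_\omega=\prod_{h\in\omega}W_h\prod_{h\notin\omega}(1-W_h).$$
These variables sum to one. By (2), $E\{W_h(1-W_h)\}=0$ and $E(1-W_h)^2=1-\lambda$. Hence they are orthogonal, and $E(\psi_\omega^2)=\mathrm{pr}(\Omega=\omega)$.

Write $A_h=x_h\zeta_h$, so that $W_h=\rho_h\zeta_h$ and $E(\zeta_h\mid\rho)=\rho_h$. For any family $S$,
$$E(x_eA^S\psi_\omega\mid\rho)=E(x_ex^S)\,E(\zeta^S\psi_\omega\mid\rho).$$
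The first factor vanishes unless $S$ is a filling of $e$. The second vanishes unless $S\subseteq\omega$, because $E\{\zeta_h(1-\rho_h\zeta_h)\mid\rho\}=0$.

Let $\mathcal E$ consist of the families containing a filling with at most $D$ members, and put $P=\mathrm{pr}(\Omega\in\mathcal E)$. We have shown that $E(x_ef\psi_\omega)=0$ whenever $\omega\notin\mathcal E$ and $f$ is square integrable with degree at most $D$. Therefore
$$E(x_ef)=E\Big(x_ef\sum_{\omega\in\mathcal E}\psi_\omega\Big)\le\{P\,E(f^2)\}^{1/2}.$$
It follows that $E(f-x_e)^2\ge1-2\{P\,E(f^2)\}^{1/2}+E(f^2)\ge1-P$. ∎

### Proof of Theorem 2

We may assume $D\ge1$. If $S$ is a filling not containing $e$, then $S+e$ contains a circuit through $e$. By Proposition 1,
$$1-E(f-x_e)^2\le\lambda+\sum_Z\lambda^{|Z|-1}, \tag{8}$$
where the sum is over circuits containing $e$ with at most $D+1$ members.

Call a circuit *normal* if all its links are circuits. If the link of $u$ is not a circuit, partition it into circuits and give each part its own copy of $u$. The result is a cycle that maps bijectively onto the original, so it is again a circuit. The number of nodes increases, so the process terminates. Thus every circuit is the image of a normal circuit with the same number of members. For $d=3$, a normal circuit is a simplicial triangulation of a closed connected surface.

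**The case $d=3$.** A triangulated surface $M$ is *rooted* if one face is distinguished and its corners are ordered. We count rooted surfaces up to isomorphism and allow them to be nonorientable. If $M$ has $v$ nodes and Euler characteristic $2-\kappa$, it has $2(v-2+\kappa)$ faces and $3(v-2+\kappa)$ edges, and $\kappa\ge0$.

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there is a $c>0$ such that, for all $D\ge1$,*
$$\sum_M\{(1-\varepsilon)/\gamma_3\}^{v(M)-3}(c/D)^{\kappa(M)}\le83,$$
*where the sum is over rooted simplicial triangulations of closed connected surfaces with at most $D+1$ faces.*

*Proof.* We adapt the peeling exploration of Angel (2003), at first allowing multiple edges but no loops. We use the following enumeration (Angel & Schramm, 2003, §2). Give weight $z=2/27$ to each inner node, and count the empty digon as a triangulation. The total weight of rooted loopless planar triangulations of an $\ell$-gon is $9^{\ell-1}a_\ell$, where
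$$a_\ell=\frac{(2\ell-4)!}{(\ell-2)!\,\ell!}\,4^{1-\ell}\qquad(\ell\ge2).$$
In particular, digons have total weight $9/8$. Removing the triangle at the root edge gives
$$a_\ell=\tfrac19 1(\ell=2)+\tfrac23a_{\ell+1}+\sum_{i=2}^{\ell-1}a_ia_{\ell+1-i}. \tag{9}$$
Since $2(\ell+1)a_{\ell+1}=(2\ell-3)a_\ell$, the sequence decreases, and telescoping gives $\sum_\ell a_\ell=1/6$.

Take a rooted loopless triangulation of a closed connected surface with at most $\Lambda-2$ faces. Thicken every edge into an empty digon and delete the root face. Repeatedly select a boundary side by a fixed rule depending on the previous steps. This side borders an empty digon. If the other side of that digon is also on the boundary, remove the digon, which closes a boundary circle of length two. Otherwise remove the digon and the triangle behind it. If the third corner of this triangle was already on the boundary, separate the two remaining sectors at that corner.

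The unexplored part always remains a surface whose boundary sides all border empty digons. Its total boundary length is at most $\Lambda$. If the selected circle has length $\ell$, the possible moves are listed below, with weights that we assign in terms of a parameter $t$.

| Move | New circle lengths | Choices | Weight |
|---|---|---|---|
| Close, if $\ell=2$ | none | $1$ | $1$ |
| New node | $\ell+1$ | $1$ | $z$ |
| Split | $i,\ \ell+1-i$ | one for each $2\le i<\ell$ | $1$ |
| Twist on the same circle | $\ell+1$ | at most $\Lambda$ | $t$ |
| Merge with a circle of length $\ell'$ | $\ell+\ell'+1$ | at most $2\Lambda$ | $t^2$ |

The sequence of moves determines the triangulation. There is one move per edge, and there are $v-3$ new nodes. By Euler's formula, $\kappa$ is the number of twists plus twice the number of merges.

Fix $\delta\in(0,1)$, and put $t=\delta/\Lambda$ and $b_\ell=a_\ell+t$. Define the potential of a state as the product of $9^{\ell-1}b_\ell$ over its boundary circles. For $\ell\le\Lambda$, (9) gives
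$$\tfrac19 1(\ell=2)+\tfrac23b_{\ell+1}+\sum_{i=2}^{\ell-1}b_ib_{\ell+1-i}\le a_\ell+t\big(\tfrac23+\tfrac13+\delta\big)\le(1+\delta)b_\ell.$$
So the weighted sum of the potentials after the first three kinds of move is at most $1+\delta$ times the current potential. Twists add at most $9t\Lambda=9\delta$ to this factor. A merge multiplies the potential by $81b_{\ell+\ell'+1}/(b_\ell b_{\ell'})\le81/t$, so merges add at most $162\delta$.

If every move is discounted by $\theta=(1+172\delta)^{-1}$, the total weighted potential cannot increase. Hence, summing over loopless triangulations with at most $\Lambda-2$ faces,
$$\sum z^{v-3}\,\theta^{\text{edges}}\,t^\kappa\le81b_3\le83. \tag{10}$$

To pass to simplicial triangulations we use the classical substitution of digons for edges. Replace each edge of a simplicial $M$ by a loopless triangulated digon with at most $j_0$ inner nodes. This preserves $\kappa$. It is also injective, since the nonempty inserted digons are exactly the maximal discs that are bounded by two edges and avoid the root face.

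Let $B$ be the total weight of these digons when each inner node has weight $z\theta^3$. Take $\Lambda=(3j_0+1)(D+1)+2$. Then (10) yields
$$\sum_Mz^{v-3}(\theta B)^{3(v-2+\kappa)}(\delta/\Lambda)^\kappa\le83.$$
As $j_0\to\infty$ and $\delta\to0$, we have $\theta B\to9/8$ and $z(\theta B)^3\to27/256$. Choose them so that $\theta B\ge1$ and $z(\theta B)^3\ge(1-\varepsilon)/\gamma_3$. Since $\delta/\Lambda\ge c/D$, the lemma follows. ∎

Each rooted surface gives at most $n^{v-3}$ circuits through $e$. If $D\le c\lambda^{-2}$, Lemma 2 bounds the sum in (8) by
$$\lambda\sum_M(n\lambda^2)^{v-3}(\lambda^2)^\kappa\le83\lambda.$$
This proves Theorem 2 for $d=3$.

**The case $d\ge4$.** For a circuit $Z$ of $d$-sets, define its *excess* and its *volume* by
$$g(Z)=|Z|-2-(d-1)\{v(Z)-d\},\qquad \operatorname{vol}(Z)=\min\{|T|:\partial T=Z\}.$$
For $d=3$, normalization and Euler's formula show that $g(Z)\ge0$.

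Any map of nodes induces a map of chains that commutes with $\partial$, with collapsed sets sent to zero. Thus a minimizing $T$ can be taken on the nodes of $Z$. It contains no nonempty cycle. It is also connected, two members being adjacent when they differ in one node. Indeed, its components have disjoint boundaries, each a cycle inside $Z$, so one component already has boundary $Z$. Connectedness implies $\operatorname{vol}(Z)\ge v(Z)-d$.

We use the following consequence of the rigidity theorem of Fogelsanger (1988); see also Cruickshank et al. (2024) and Oba (arXiv:2310.05005, Lemma 4.2).

*For $d\ge3$, in any circuit of $d$-sets on $v$ nodes, at least $dv-\binom{d+1}2$ pairs of nodes lie in a common member.*

The next lemma is a quantitative form of the equality case of the lower bound theorem (Walkup, 1970; Kalai, 1987). Its double count over links is the usual McMullen–Perles–Walkup reduction.

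**Lemma 3.** *For $d\ge4$, every circuit $Z$ of $d$-sets satisfies*
$$\operatorname{vol}(Z)\le v(Z)-d+5d^2g(Z).$$
*In particular, $g(Z)\ge0$.*

*Proof.* We use induction on $d$, and for fixed $d$ on $|Z|$. Write $v=v(Z)$, $g=g(Z)$ and $C_0=5d^2$. Normalizing cannot decrease the volume or increase the right side, so assume $Z$ is normal.

*Step 1: chords.* A chord is a $d$-set $\sigma\notin Z$ that belongs to a cycle $P\subseteq Z\cup\{\sigma\}$. If one exists, then $P$ and $P+Z$ are smaller circuits whose sizes sum to $|Z|+2$. They share $d+s$ nodes for some $s\ge0$, so their excesses sum to $g-(d-1)s$. By induction,
$$\operatorname{vol}(Z)\le v-d+s+C_0\{g-(d-1)s\}\le v-d+C_0g.$$
We may therefore assume that there is no chord.

*Step 2: finding a node to remove.* Let the link $L_u$ have $v_u$ nodes and excess $g_u\ge0$. The identity $\sum_u|L_u|=d|Z|$ becomes
$$dg=(d-2)\Big\{\sum_u(v_u-2d)+d(d+1)\Big\}+\sum_ug_u. \tag{11}$$
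The expression in braces is nonnegative by Fogelsanger's theorem. Hence the number $v'$ of nodes with $g_u\ge1$ is at most $dg$.

Call $u$ removable if $g_u=0$ and, when $d=4$, also $v_u\le8$. Suppose no node is removable. For $d\ge5$ this gives $v\le dg$. For $d=4$, (11) and $v_u\ge4$ give $4g\ge2(v-v')-7v'$, and so $v\le20g$. In either case $v\le5dg$. Coning then gives $\operatorname{vol}(Z)\le|Z|\le(d-1)v+g\le C_0g$, as required.

Otherwise fix a removable $u$. Let $T$ be a smallest chain on the nodes of $L_u$ with $\partial T=L_u$. Put
$$a=v_u-d+1,\qquad t=|T|,\qquad \iota=t-a\ge0.$$
Then $|L_u|=(d-2)a+2$. For $d\ge5$, induction on $d$ gives $\iota=0$. For $d=4$, some node of $L_u$ lies in at least $\lceil3(2v_u-4)/v_u\rceil$ of its $2v_u-4$ members. Coning from that node gives $\iota\le0,0,1,1,2$ for $v_u=4,5,6,7,8$, respectively. Thus
$$\iota\le2,\qquad a-1-\iota\ge1\ \text{ whenever }\iota\ge1. \tag{12}$$

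*Step 3: removing the node.* Let $Z^-$ consist of the members of $Z$ that avoid $u$. Then $Z^-+T$ is a cycle, which we partition into circuits. Call these circuits pieces. Regard each member of $Z^-\cap T$, counted twice, as a further piece, with size $2$, $d$ nodes, and zero excess and volume.

Let there be $m$ pieces. Piece $i$ consists of $Z_i\subseteq Z^-$ and $T_i\subseteq T$ with $\partial Z_i=\partial T_i$. Both parts are nonempty, because neither $Z^-$ nor $T$ contains a nonempty cycle. The sizes of the pieces sum to $|Z|-|L_u|+t<|Z|$, so the induction hypothesis applies to them. Write $v_i$ and $g_i$ for their numbers of nodes and their excesses.

Since $T$ is connected, we can order the pieces so that each $T_i$ with $i\ge2$ shares at least $d-1$ nodes with the earlier $T_j$. Let piece $i$ share $d-1+s_i$ nodes with the earlier pieces, and put $s=\sum_{i\ge2}s_i\ge0$. Counting nodes gives
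$$\sum_i(v_i-d)=v-d-m+s.$$
The same count for the $T_i$ gives
$$s\ge\sum_iv(T_i)-v_u-(m-1)(d-1)\ge m-a+1(m<t).$$
Thus $b=a-m+s$ satisfies $b\ge1(m<t)$. Substituting in the definition of excess,
$$G:=g-\sum_ig_i=(d-3)b+2s-\iota.$$
Because $Z=\partial(u*T)+(Z^-+T)$,
$$\operatorname{vol}(Z)\le t+\sum_i(v_i-d+C_0g_i)=v-d+C_0g+(b+\iota-C_0G).$$

*Step 4: the last term is nonpositive.* If $\iota=0$, this follows from $G\ge b\ge0$. Otherwise $d=4$, and it suffices to show $G\ge1$, since then $b+\iota\le G+2\iota\le5G$.

If $m=1$, then $G=a-1-\iota\ge1$ by (12). If $m=t$, then $b\ge0$ gives $s\ge\iota$, so $G\ge\iota\ge1$. If $1<m<t$, then $b\ge1$, and $G\ge1$ will follow from $s\ge1$.

Suppose instead that $s=0$. The last piece meets the others in a single $(d-1)$-set $R$. Every member of $\partial T_m$ outside $L_u$ also belongs to $\partial(T\setminus T_m)$, and therefore equals $R$. So $Z_m+u*\partial T_m$ is a nonempty cycle inside $Z\cup\{R\cup\{u\}\}$. It omits $Z_1$, so it cannot lie inside the circuit $Z$. Hence $R\cup\{u\}$ is a chord, a contradiction. ∎

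**Lemma 4.** *For $d\ge4$, at most $2(\gamma n)^k(D+1)^{Cg}$ circuits through $e$ have $k+d$ nodes, excess $g$ and at most $D+1$ members.*

*Proof.* Let $T$ be a smallest chain on the nodes of such a circuit $Z$ with $\partial T=Z$, and put $t=|T|$. By Lemma 3, $t\le k+Cg$. Order $T$ so that its first member contains $e$ and every later member shares a $d$-set with an earlier one. Regard the members as cells with these bases.

Exactly $k$ cells have an apex that has not appeared before. Each of them covers $d$ new $d$-sets, so $T$ covers at least $dk+1$ in all. Let $n_h$ be the number of cells containing $h$. Every $h$ with $n_h=1$ belongs to $Z$, so
$$\sum_h(n_h-2)_+\le(d+1)t-2(dk+1)+|Z|=(d+1)(t-k)+g.$$

Call a cell exceptional if its apex has appeared before, or if an earlier cell has the same base. A set $h\ne e$ is the base of at most $(n_h-1)_+$ cells. Also $n_e$ is odd, so $n_e-1\le2(n_e-2)_+$. The number $j$ of exceptional cells is therefore at most $Cg$. The other cells form a forest as in (5), whose prescribed bases are $e$ and the $d$-subsets of the exceptional cells.

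To specify $T$, list its $k$ nodes outside $e$, starting with the apexes in the order of the forest. Then give the exceptional cells and the forest. Since $g\ge0$ implies $k+d\le|Z|\le D+1$, the number of choices is at most
$$n^k\sum_{j\le Cg}(D+1)^{(d+1)j}\,2^{(d+1)j+1}\gamma^k.$$
This is at most $2(\gamma n)^k(D+1)^{Cg}$ after enlarging $C$. ∎

A circuit counted in Lemma 4 has $|Z|-1=(d-1)k+1+g$. If $(D+1)^C\lambda\le1/2$, the sum in (8) is at most
$$2\lambda\sum_{k\ge1}(\gamma n\lambda^{d-1})^k\sum_{g\ge0}\{(D+1)^C\lambda\}^g\le4\lambda/\varepsilon.$$
This proves Theorem 2 for $d\ge4$, with $\alpha_d=1/C$. ∎

### Proof of Proposition 2

Choose $m$ nodes including those of $e$, and put $N=\binom md$. A parity vector on these nodes is determined by its entries on the sets containing one fixed node, so there are at most $2^{dN/m}$ candidates. Select a candidate $x'$ maximizing $\sum_hx'_hY_h$, breaking ties uniformly.

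A candidate that differs from $x$ on a family $S$ scores at least as well as $x$ only if $\sum_{h\in S}W_h\le0$. By (2) and Bernstein's inequality, this has probability at most $\exp(-|S|\lambda/4)$. The fraction $\Delta$ of errors therefore satisfies
$$\mathrm{pr}(\Delta\ge t)\le\exp(dN/m-tN\lambda/4).$$
Integrating gives $E(\Delta)\le4(dN/m+1)/(N\lambda)\le8d/(m\lambda)$. The distribution of the error pattern is invariant under permutations of the $m$ nodes, so the error probability at $e$ equals $E(\Delta)$.

For the converse, every estimator has degree at most $\binom nd$. Any filling of $e$ includes one of the $n-d+1$ sets containing a fixed $(d-1)$-subset of $e$. Proposition 1 gives the bound. ∎

## References

Abbe, E. & Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* **30**.

Ahn, K., Lee, K. & Suh, C. (2019). Community recovery in hypergraphs. *IEEE Trans. Inf. Theory* **65**.

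Alon, N., Yuster, R. & Zwick, U. (1995). Color-coding. *J. ACM* **42**.

Angel, O. (2003). Growth and percolation on the uniform infinite planar triangulation. *Geom. Funct. Anal.* **13**.

Angel, O. & Schramm, O. (2003). Uniform infinite planar triangulations. *Commun. Math. Phys.* **241**.

Babson, E., Hoffman, C. & Kahle, M. (2011). The fundamental group of random 2-complexes. *J. Am. Math. Soc.* **24**.

Balasubramanian, K. (2021). Nonparametric modeling of higher-order interactions via hypergraphons. *J. Mach. Learn. Res.* **22**.

Barak, B. & Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *Proc. COLT*.

Cruickshank, J., Jackson, B. & Tanigawa, S. (2024). Global rigidity of triangulated manifolds. *Adv. Math.* **458**.

Deshpande, Y., Abbe, E. & Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* **6**.

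Dotterrer, D., Guth, L. & Kahle, M. (2018). 2-complexes with large 2-girth. *Discrete Comput. Geom.* **59**.

Fogelsanger, A. (1988). *The generic rigidity of minimal cycles*. PhD thesis, Cornell University.

Guruswami, V., Hsieh, J.-T., Kothari, P. K. & Manohar, P. (2023). Efficient algorithms for semirandom planted CSPs at the refutation threshold. In *Proc. FOCS*.

Hopkins, S. B. & Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. In *Proc. FOCS*.

Kalai, G. (1987). Rigidity and the lower bound theorem 1. *Invent. Math.* **88**.

Lelarge, M., Massoulié, L. & Xu, J. (2015). Reconstruction in the labelled stochastic block model. *IEEE Trans. Netw. Sci. Eng.* **2**.

Linial, N. & Meshulam, R. (2006). Homological connectivity of random 2-complexes. *Combinatorica* **26**.

Lubetzky, E. & Peled, Y. (2023). The threshold for stacked triangulations. *Int. Math. Res. Not.*

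Luria, Z. & Peled, Y. (2022). On simple connectivity of random 2-complexes. *Discrete Comput. Geom.* **67**.

Mao, C., Wu, Y., Xu, J. & Yu, S. H. (2024). Testing network correlation efficiently via counting trees. *Ann. Statist.* **52**.

Meshulam, R. & Wallach, N. (2009). Homological connectivity of random $k$-dimensional complexes. *Random Struct. Algorithms* **34**.

Polyanskiy, Y. & Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* **2**.

Saade, A., Lelarge, M., Krzakala, F. & Zdeborová, L. (2015). Spectral detection in the censored block model. In *Proc. ISIT*.

Schramm, T. & Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50**.

Sohn, Y. & Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. In *Proc. STOC*.

Tutte, W. T. (1962). A census of planar triangulations. *Can. J. Math.* **14**.

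Urschel, J., Brunel, V.-E., Moitra, A. & Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. In *Proc. ICML*.

Walkup, D. W. (1970). The lower bound conjecture for 3- and 4-manifolds. *Acta Math.* **125**.

Zhao, Y. (2015). Hypergraph limits: a regularity approach. *Random Struct. Algorithms* **47**.
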